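# On the PSPACE-hardness of exact robust lot sizing with adaptive production, with applications to heat and power cogeneration

Claude

*Autonomous unpublished manuscript*

**Abstract.** When production is fixed in advance, robust lot sizing with storage deterioration is known to reduce to its deterministic version. We let production react to the demands observed so far. With one storage, linear costs, and no setups, the problem becomes PSPACE-hard when the demands lie in intervals and their sum is bounded. This holds for every fixed rational loss rate and all positive capacities, under a suitable periodic tariff. Under the same uncertainty, the uncapacitated model with backlogging is PSPACE-complete for all fixed positive rational holding and backlogging costs. For a cogeneration plant with a boiler, a heat tank, and a battery, the problem is PSPACE-complete even with independent demand intervals, although it is then convex and has only two state variables. All results concern exact optimization with demands encoded in binary.

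## 1 Introduction

Lot Sizing (LS) asks how much to produce in each period so that a demand is met at minimum cost. When the demand is uncertain, robust optimization is often preferred to stochastic programming because it is expected to be cheaper to compute. Coniglio, Koster, and Spiekermann [CKS16] confirmed this for products which deteriorate in storage, such as heat. If production is fixed in advance, their robust problem is an instance of the deterministic one.

A fixed plan leaves the storage to absorb every forecast error, and an operator would rather adjust production as the demands are observed. The follow-up paper [CKS18] allows this through affine rules, which restrict the set of solutions. It is natural to ask whether the best unrestricted policy can be found with a comparable effort.

In this paper, we show that it cannot, unless P = PSPACE. None of our models has integer variables. With rational data encoded in binary, we prove the following for the problem of comparing the optimal worst case cost with a given number.

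1. Suppose that the demands lie in intervals and that their sum is bounded. Then the uncapacitated single item model with backlogging is PSPACE-complete, for all fixed positive holding and backlogging costs (Theorem 1).
2. Under the same uncertainty, the adaptive version of the model of [CKS16] is PSPACE-hard for every fixed loss rate and all positive capacities, with suitable linear costs of period five (Theorem 2).
3. For a cogeneration unit with a boiler, a heat tank, and a battery, the problem is PSPACE-complete even if the heat demands range over independent intervals. This holds for every fixed plant with positive capacities, under time dependent linear costs (Theorem 3).

As a consequence, these problems do not always have optimal decision rules of polynomial size, unless PSPACE = $\Sigma_2^p$ (Corollary 1).

The paper is organized as follows. Section 2 reviews previous work. Section 3 treats one storage and Section 4 treats cogeneration. Section 5 proves membership in PSPACE and the result on decision rules. Section 6 states the limits of the results.

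## 2 Previous work

### 2.1 Static production

Bertsimas and Thiele [BT06] reduce a robust inventory model with backlogging to a deterministic one with modified demands. The reduction of [CKS16] handles storage bounds and losses, for every uncertainty set over which linear functions can be optimized in polynomial time. Without setups and with linear costs, it yields a linear program. Uncertainty sets which combine intervals with bounds on sums of demands are studied in [MNW17].

### 2.2 Adaptive production

Adjustable robust linear programming is NP-hard when the dimension is unbounded [BGGN04]. On the positive side, consider one storage with independent demand intervals, linear production costs, and convex piecewise linear storage costs. Bertsimas, Iancu, and Parrilo [BIP10] show that affine policies are then optimal and can be computed by linear programming. An extension to certain sets with a lattice structure is given in [ISS13].

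Completeness for the polynomial hierarchy and for PSPACE is known for multi-stage robust problems with *discrete* decisions [GLW24, GJOW26]; see also [PKGH26]. In the stochastic setting, single item inventory control is #P-hard [HKM+09]. We are not aware of a published PSPACE-hardness result for a robust problem with continuous decisions, uncertain demands only, and a bounded number of state variables.

Our proofs borrow three ideas. That hedging turns a worst case into an expectation underlies Cover's work on prediction [Cov65] and binomial option pricing [CRR79]. The variant in Section 4, where the opponent chooses a variance, resembles the uncertain volatility model [ALP95]. That alternating choices with coin tosses is PSPACE-hard is due to Papadimitriou [Pap85]. Encodings of such games as subset sums appear in [Tra06, HK15]. Our contribution is to realize these games inside lot sizing models which offer neither coins nor discrete decisions.

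## 3 Robust lot sizing with adaptive production

We first introduce the two single item models. We then show that they can evaluate a recursion involving coin tosses, and that this recursion is PSPACE-hard.

### 3.1 Problem formulation

Let $T=\{1,\dots,n\}$, and write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Given $0\le\underline d\le\overline d$ and a budget $\Gamma\ge0$, the uncertainty set is

$$D=\Big\{d:\ \underline d_t\le d_t\le\overline d_t\ \ \forall t\in T,\quad \sum_{t\in T}(d_t-\underline d_t)\le\Gamma\Big\}.$$

A *policy* chooses the production $q_t$ as an arbitrary function of $d_1,\dots,d_{t-1}$. The stock at the end of period $t$ is $u_t$, with $u_0=0$. For a conservation factor $\alpha\in(0,1]$, the adaptive version of the model of [CKS16], without setups, is

$$
\begin{aligned}
\text{(LS-ADAPT)}\quad\min\ \max_{d\in D}\ &\sum_{t\in T}(c_tq_t+h_tu_t)\\
\text{s.t. }\ &u_t=\alpha u_{t-1}+q_t-d_t&&\forall t\in T,\ d\in D\\
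&0\le q_t\le\overline Q,\quad 0\le u_t\le\overline U&&\forall t\in T,\ d\in D.
\end{aligned}
$$

The classical model with holding cost $h$, backlogging cost $b$, and no capacities is

$$
\begin{aligned}
\text{(LS-BACK)}\quad\min\ \max_{d\in D}\ &\sum_{t\in T}(hu_t^++bu_t^-)\\
\text{s.t. }\ &u_t=u_{t-1}+q_t-d_t,\quad q_t\ge0&&\forall t\in T,\ d\in D.
\end{aligned}
$$

Complexity statements refer to deciding whether some feasible policy has worst case cost at most a given rational $\zeta$. We reduce from the truth of a quantified Boolean formula, which is PSPACE-complete [SM73].

### 3.2 From worst cases to coin tosses

Fix rationals $h,b>0$ and let

$$p=\frac h{h+b},\qquad p'=\frac{2h}{2h+b},$$

so that $0<p<p'<1$. Consider *items* $i=1,\dots,m$ with sizes $a_i>0$ and fees $\theta_i\ge0$. Define $g_m(r)=r^+$ and

$$g_{i-1}(r)=\min\big\{(1-p)g_i(r)+p\,g_i(r-a_i),\ \ (1-p')g_i(r)+p'g_i(r-a_i)+\theta_i\big\}.\tag{1}$$

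In words, an opponent starts with the amount $r$. The size $a_i$ is subtracted with probability $p$, or with probability $p'$ if he pays the fee. He minimizes the expected fees plus the positive part of what remains.

By induction, every $g_i$ is nondecreasing, 1-Lipschitz, and zero for $r\le0$. Hence the first term of (1) attains the minimum whenever $\theta_i=a_i$. We call such an item *plain*.

Let $e_i=2\theta_i/p'$, and define

$$C_i(x)=hx^++bx^-+h(x-e_i)^+,\qquad f_i(r)=b\,(r-g_i(r))\quad(r\ge0).$$

Note that $f_m=0$.

**Lemma 1.** *For all $i$ and $r\ge0$,*

$$f_{i-1}(r)=\min_{y\in\mathbb R}\ \max_{0\le\delta\le\min\{a_i,r\}}\big\{C_i(y-\delta)+f_i(r-\delta)\big\}.$$

*The maximum is attained at an endpoint, and the minimum is attained in $[0,a_i]$.*

*Proof.* We have $C_i(x)=\max\{hx,\ 2hx-he_i,\ -bx\}$, and $f_i$ is nondecreasing and $b$-Lipschitz. So $\delta=0$ is a best choice for the first two pieces of $C_i$, and $\bar\delta=\min\{a_i,r\}$ is a best choice for the third. Since $g_i(r-\bar\delta)=g_i(r-a_i)$, the inner maximum equals

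$$br+\max\big\{hy-bg_i(r),\ \ 2hy-he_i-bg_i(r),\ \ -by-bg_i(r-a_i)\big\}.$$

Two of these lines increase in $y$ and one decreases. The minimum is therefore the higher of the two values at which the decreasing line crosses an increasing one. The crossing values are found by averaging with the weights that cancel $y$, namely $(1-p,p)$ and $(1-p',p')$. As $(1-p')he_i=b\theta_i$, the result is $br-bg_{i-1}(r)$.

At $y=0$ the decreasing line is at least as high as the other two, and at $y=a_i$ it is not above the first. So the minimizer lies in $[0,a_i]$. $\square$

Intuitively, the safety stock $y$ is a bet on the demand. The planner sizes it so that low and high demand are equally bad, and this replaces the maximum by an average.

### 3.3 Hardness of the recursion

The first ingredient is a standard encoding of circuits as subset sums.

**Lemma 2.** *Given a Boolean circuit $\psi$ with $k$ inputs, one can compute in polynomial time positive integers $a_1,\dots,a_M$, where $M=k+2l$, and an integer $\tau\ge2$ with the following property. Fix $z_1,\dots,z_k\in\{0,1,2,3\}$. If these values are binary and satisfy $\psi$, then exactly one binary vector $(z_{k+1},\dots,z_M)$ gives $\sum_ia_iz_i=\tau$, and this vector has $l$ ones. Otherwise, no binary vector does.*

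*Proof.* Assume that $\psi$ consists of AND and NOT gates. Introduce a bit for each input, a bit for each gate, and one extra bit for each AND gate. Let $l$ be their number. Give each such bit $\omega$ a partner $\bar\omega$, and impose:

- $\omega+\bar\omega=1$ for each pair;
- $z_i+\bar\omega=1$ if $\omega$ is the bit of input $i$;
- $\omega_1+\omega=1$ for a NOT gate $\omega$ with input $\omega_1$;
- $\omega_1+\omega_2+2\bar\omega+\bar\eta=3$ for an AND gate $\omega$ with inputs $\omega_1,\omega_2$ and extra bit $\eta$;
- $\omega=1$ for the output.

The AND equation says that $\omega_1+\omega_2=2\omega+\eta$. Hence the system has exactly one solution if the inputs are binary and satisfy $\psi$, and none otherwise. Every left-hand side lies between 0 and 5. Using the equations as digits in base 6 therefore gives one equivalent equation. $\square$

The second ingredient turns the final payoff $r^+$ into a test for equality. We write $[\,\cdot\,]$ for the indicator of a statement.

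**Lemma 3.** *Given an integer $R\ge3$, one can compute in polynomial time a list of items, an integer $r^*\ge R$, and rationals $\sigma\ge0$, $\gamma$, and $\varepsilon>0$ such that the function $G=g_0$ of this list satisfies*

$$G(r)=\sigma r+\gamma+\varepsilon\,[r=r^*]\qquad\text{for all integers $r$ with }|r-r^*|<R.$$

*Proof.* Let $B_j$ and $B'_j$ be the binomial probabilities of $j$ successes in $n_1$ and $n_2$ trials, with success probability $p$. We have

$$\frac{B_j}{B_{j-1}}=\frac{n_1-j+1}{j}\cdot\frac p{1-p},$$

and the first factor can be made any positive rational. So there are constants $1\le j_1\le n_1$ and $1\le j_2\le n_2$ with

$$\frac{B_{j_1}}{B_{j_1-1}}=\frac{p'-p}{2(1-p)},\qquad\frac{B'_{j_2}}{B'_{j_2-1}}=\frac{2p'}{p'-p}.\tag{2}$$

Put $R'=(n_1+2)R$. The list consists of $n_1$ plain items of size $R$, then $n_2$ plain items of size $R'$, and a last item of size $R+R'+2$ with fee $(p'-p)(R+1)$. By (1), the last item turns $r^+$ into

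$$g(r)=(1-p)\,r^+-(p'-p)(r-R-1)^++p'(r-R-R'-2)^+.$$

The plain items then give $G(r)=\sum_{j,j'}B_jB'_{j'}\,g(r-jR-j'R')$.

Every breakpoint of $G$ exceeds a number $jR+j'R'$ with $0\le j\le n_1+1$ by 0, 1, or 2. Different pairs $(j,j')$ give different multiples of $R$. Let $r^*=j_1R+j_2R'+1$. The only breakpoints at distance less than $R-1$ from $r^*$ are then $r^*-1$, $r^*$, and $r^*+1$. At these points the slope changes by

$$(1-p)B_{j_1}B'_{j_2},\qquad-(p'-p)B_{j_1-1}B'_{j_2},\qquad p'B_{j_1-1}B'_{j_2-1}.$$

By (2), these numbers are $\varepsilon,-2\varepsilon,\varepsilon$ for some $\varepsilon>0$. Thus, for $|r-r^*|\le R-1$, the function $G$ is an affine function plus $\varepsilon(1-|r-r^*|)^+$. The slope $\sigma$ of the affine part is nonnegative because $G$ is nondecreasing. $\square$

**Proposition 1.** *For all fixed rationals $h,b>0$, it is PSPACE-hard to decide whether $g_0(\Gamma)$ is at least a given rational.*

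*Proof.* Take a quantified formula with $\nu$ variables. Let $\mu=\min\{p,1-p\}$, and choose an integer $L=O(\nu)$ with $\nu\exp(-L(p'-p)^2/2)<\mu^\nu$.

In the order of quantification, represent each existential variable by one bit and each universal variable by $L$ bits. A universal variable counts as true if at least $L(p+p')/2$ of its bits are 1. Let $\psi$ be a circuit which evaluates the quantifier-free part of the formula from these bits, and apply Lemma 2. Then apply Lemma 3 with $R=\tau+\sum_{i\le M}a_i+3$.

The instance has items of sizes $a_1,\dots,a_M$, followed by the list of Lemma 3, and $\Gamma=r^*+\tau$. The items of the universal bits have the fee $\theta_i=(p'-p)\sigma a_i$. The other items among the first $M$ are plain.

Let $z_i$ indicate whether $a_i$ is subtracted. After $M$ items, the remaining amount is $r^*+\tau-\sum_ia_iz_i$, which lies in the range of Lemma 3. For a universal bit, the fee exactly cancels the effect of the higher probability on the affine part of $G$. Backward induction therefore gives

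$$g_0(\Gamma)=\sigma\Big(\Gamma-p\sum_{i\le M}a_i\Big)+\gamma+\varepsilon\min\Pr\Big[\sum_{i\le M}a_iz_i=\tau\Big],$$

where the minimum is over all adaptive choices of $p$ or $p'$ for the universal bits. By Lemma 2, the probability equals $(p(1-p))^l\Pr[\psi=1]$.

If the formula is true, fix a winning strategy for its existential variables. Each existential bit follows this strategy with conditional probability at least $\mu$. So $\Pr[\psi=1]\ge\mu^\nu$, whatever the opponent does.

If the formula is false, let the opponent follow a falsifying strategy. He uses $p'$ on all $L$ bits of a variable to make it true, and $p$ to make it false. By Hoeffding's inequality, each attempt fails with probability at most $\exp(-L(p'-p)^2/2)$. So $\Pr[\psi=1]<\mu^\nu$.

A threshold computable in polynomial time thus separates the two cases. $\square$

### 3.4 Hardness of LS-BACK and LS-ADAPT

We can now prove the results for a single storage.

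**Theorem 1.** *For all fixed rationals $h,b>0$, LS-BACK is PSPACE-complete.*

*Proof.* Membership is shown in Section 5. Take an instance of Proposition 1 and let $H=\max_ia_i$. For item $i$, create two periods. The first has demand $H+\delta$ with $\delta\in[0,a_i]$, and the second has the known demand $e_i$. The budget is $\Gamma$.

Let $H+y$ be the stock after production in the first period. It is chosen before $\delta$ is seen. Since production is nonnegative, the two periods cost at least $C_i(y-\delta)$. By Lemma 1 and backward induction, every policy has worst case cost at least $f_0(\Gamma)$.

Conversely, choose $y\in[0,a_i]$ as in Lemma 1 for the remaining budget, and produce $(e_i-y+\delta)^+$ in the second period. The two periods then cost exactly $C_i(y-\delta)$. They leave a stock of at most $H$, so the next target level can be reached. The optimal value is thus $f_0(\Gamma)=b(\Gamma-g_0(\Gamma))$. $\square$

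**Theorem 2.** *Fix a rational $\alpha\in(0,1]$ and positive bounds $\overline Q,\overline U$, rational or infinite. There are nonnegative costs $c_t,h_t$ of period five, depending only on $\alpha$, for which LS-ADAPT is PSPACE-hard. If $\alpha<1$, one can take $h_t=0$ for all $t$.*

*Proof.* Take an instance of Proposition 1 with $h=b=1$. Suppose first that $\alpha<1$, put $K=2/(1-\alpha^5)$, and ignore the upper bounds.

For item $i$, create a block of five periods. Count one unit in the $j$-th period of the block as $\alpha^{2-j}$ *block units*. In block units there are no losses inside the block, and we use the following data.

| Period | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Production cost | $K$ | $K+1$ | $K+1$ | $K-1$ | $K-2$ |
| Demand | $0$ | $\delta\in[0,a_i]$ | $a_i$ | $e_i$ | $a_i$ |

After the last block, append the first two periods of another one, with demand 0 and a demand in $[0,\Gamma]$. All uncertain demands occur in second periods, where block units are actual units. The budget is $\Gamma$.

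Within a block, let $u_0$ and $u_5$ be the incoming and outgoing stock. Put $y=u_0+q_1-a_i$ and $x=y-\delta$. The balance and sign constraints give

$$q_2+q_3\ge x^-,\qquad q_2+q_3+q_4\ge(e_i-x)^+,\qquad q_2+\dots+q_5=u_5+a_i+e_i-x.$$

The cost of the block is

$$Kq_1+(K-2)(q_2+\dots+q_5)+(q_2+q_3+q_4)+2(q_2+q_3).$$

Since $2x+2x^-+(e_i-x)^+=e_i+C_i(x)$, this is at least

$$A_i+K\delta+C_i(y-\delta)-Ku_0+(K-2)u_5,\tag{3}$$

where $A_i=Ka_i+(K-2)(a_i+e_i)+e_i$.

In the units of the next block, the outgoing stock is $\alpha^5u_5$, and $K-2=K\alpha^5$. So the stock terms in (3) telescope. If the last demand uses up the remaining budget $r$, the last two periods cost at least $K(r-u_0)$. By Lemma 1 and backward induction, every policy has worst case cost at least

$$\sum_iA_i+K\Gamma+f_0(\Gamma).\tag{4}$$

To attain (4), start each block with no stock and produce $q_1=a_i+y$, with $y\in[0,a_i]$ as in Lemma 1. This covers $\delta$. Then produce

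$$q_2=0,\qquad q_3=x^-,\qquad q_4=(e_i-x^+)^+,\qquad q_5=a_i-(x-e_i)^+.$$

These amounts are nonnegative, give $u_5=0$, and make the cost equal to (3). In the appended periods, produce the remaining budget $r$ in advance, at cost $Kr$.

Finally, multiply all demands and $\Gamma$ by a positive rational of polynomial size, small enough for this policy to respect $\overline Q$ and $\overline U$. The optimal value is (4) times this factor.

For $\alpha=1$, take $K=2$ and charge a storage cost of 2 in the fifth period. The stock terms telescope again. $\square$

With static production, LS-ADAPT is solvable in polynomial time by [CKS16]. The hardness is therefore caused by adaptivity.

## 4 Application to heat and power cogeneration

Section 3 relies on the budget, which couples the periods and makes the functions $f_i$ nonconvex. We now remove the budget and add a second storage.

### 4.1 Problem formulation

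A cogeneration unit produces heat $q_t$ together with power $\rho q_t$, and a boiler produces heat $s_t$. Heat is stored in a tank with content $u_t$, and power in a battery with content $v_t$. Both are initially empty, and there is no power market. The power demand $d^p$ is known, while the heat demand ranges over the box $D^h=\prod_t[\underline d_t,\overline d_t]$. The decisions $q_t,s_t$ may depend on past demands:

$$
\begin{aligned}
\text{(CHPP-ADAPT)}\quad\min\ \max_{d\in D^h}\ &\sum_{t\in T}(c_tq_t+c'_ts_t+h_tu_t)\\
\text{s.t. }\ &u_t=\alpha u_{t-1}+q_t+s_t-d_t&&\forall t\in T,\ d\in D^h\\
&v_t=\beta v_{t-1}+\rho q_t-d^p_t&&\forall t\in T,\ d\in D^h\\
&0\le(q_t,s_t,u_t,v_t)\le(\overline Q,\overline S,\overline U,\overline V)&&\forall t\in T,\ d\in D^h.
\end{aligned}
$$

A *plant* is a tuple $(\alpha,\beta,\rho,\overline Q,\overline S,\overline U,\overline V)$ of positive rationals with $\alpha,\beta\le1$.

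All cost-to-go functions are now convex, so none of them has the form of Lemma 3. We will instead hide the test for equality in a parabola. The opponent will choose between two lotteries with the same mean. The parabola then contributes a constant difference between them, which can be cancelled.

### 4.2 A choice between two lotteries

The horizon consists of $m$ blocks of eight periods, followed by four final periods. We ignore the upper bounds until the end of the section.

Count one unit of heat in the $j$-th period of a block as $\alpha^{1-j}$ units, and one unit of power in period $t$ as $\beta^{8m-t}/\rho$ units. The battery is then lossless, and so is the tank inside each block. One counted unit of cogenerated heat in the $j$-th period of a block adds a known amount $\lambda_j\in(0,1]$ to the battery. This amount depends on the block.

A block has parameters $a>0$ and $\kappa\ge0$, no power demand, and the following data.

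| Period $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Cogeneration cost $c_j$ | 7 | 7 | 7 | 7 | 4 | 7 | 1 | 7 |
| Boiler cost $c'_j$ | 0 | 7 | 7 | 6 | 7 | 2 | 7 | 0 |
| Storage cost $h_j$ | 0 | 3 | 1 | 0 | 0 | 0 | 0 | 0 |
| Heat demand | 0 | $[0,2\Delta]$ | $[0,2\Delta]$ | $d_4$ | $d_5$ | $d_6$ | $d_7$ | $d_8$ |

Here $d_5=2a/\lambda_5$, $d_7=a/\lambda_7$, $\Delta=d_5+d_7+\kappa$, and

$$d_4=2\Delta-\frac{d_5}2,\qquad d_6=2\Delta+\kappa-\frac{d_5+d_7}2,\qquad d_8=2\Delta-\kappa-\frac{d_7}2.$$

For a function $f$, define

$$(\Phi f)(x)=20\Delta+\max\Big\{\tfrac13f(x)+\tfrac23f(x+3a)+\tfrac43\kappa,\ \ \tfrac12f(x+a)+\tfrac12f(x+3a)+2\kappa\Big\}.\tag{5}$$

If $f$ is convex and 1-Lipschitz, so is $\Phi f$.

**Lemma 4.** *Let $f$ be convex and 1-Lipschitz. Suppose that the battery holds $x$ at the start of the block, and that $f(v_8)$ is charged at its end.*

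*(i) Whatever the initial heat stock, every feasible policy has worst case cost at least $(\Phi f)(x)$.*

*(ii) If the tank is initially empty, some policy attains this value and always leaves the tank empty.*

*Proof.* (i) Consider three scenarios, each with multipliers $\pi_j$ and a set $J$ of periods.

| Scenario | $(d_2,d_3)$ | $(\pi_2,\dots,\pi_8)$ | $J$ | $\sum_{j\in J}\lambda_jd_j$ |
|---|---|---|---|---|
| low | $(0,0)$ | $(-4,-1,0,0,0,0,0)$ | $\emptyset$ | $0$ |
| middle | $(0,2\Delta)$ | $(-2,1,2,2,2,1,0)$ | $\{7\}$ | $a$ |
| high | $(2\Delta,2\Delta)$ | $(2,5,6,4,2,1,0)$ | $\{5,7\}$ | $3a$ |

Put $\pi_9=0$. By the heat balances, periods 2 to 8 cost $\sum_{j=2}^8\pi_jd_j-\pi_2u_1+E$, where

$$E=\sum_{j=2}^8\big((c_j-\pi_j)q_j+(c'_j-\pi_j)s_j+(h_j+\pi_j-\pi_{j+1})u_j\big).$$

All coefficients in $E$ are nonnegative. The coefficient of $q_j$ is at least 1 for $j\notin J$. For $j\in J$, those of $s_j$, $u_{j-1}$, and $u_j$ are at least 1, and $|q_j-d_j|\le s_j+u_{j-1}+u_j$. Including the cost of period 1, we obtain

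$$7q_1+E\ \ge\ \sum_{j\notin J}q_j+\sum_{j\in J}|q_j-d_j|\ \ge\ \Big|v_8-x-\sum_{j\in J}\lambda_jd_j\Big|.$$

The stock $u_1$ is the same in all scenarios. Write it as $5\Delta+y$. Since $f$ is 1-Lipschitz, the total costs in the three scenarios are at least $20\Delta$ plus, respectively,

$$4y+f(x),\qquad2y+2\kappa+f(x+a),\qquad-2y+2\kappa+f(x+3a).\tag{6}$$

As in Lemma 1, we minimize the largest of these lines by averaging the decreasing one with each increasing one. The weights $(\frac13,\frac23)$ and $(\frac12,\frac12)$ give (5).

(ii) The minimizer is

$$y=\min\Big\{\frac{2\kappa+f(x+3a)-f(x)}6,\ \frac{f(x+3a)-f(x+a)}4\Big\}\in\Big[-\frac a2,\frac a2\Big].$$

Produce $5\Delta+y$ with the boiler in period 1, and nothing in periods 2 and 3. From period 4 on, use up the stock first, and then meet each demand from the cheaper source of its period.

In the three scenarios, $u_3$ equals $5\Delta+y$, $3\Delta+y$, and $\Delta+y$. The cumulative demands of periods 4 to 8 are

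$$2\Delta-\tfrac{d_5}2,\qquad2\Delta+\tfrac{d_5}2,\qquad4\Delta+\kappa-\tfrac{d_7}2,\qquad4\Delta+\kappa+\tfrac{d_7}2,\qquad6\Delta.$$

By the choice of $\Delta$, the stock runs out in period 8, 6, and 4, respectively. Hence $E=0$, the unit produces $d_j$ for $j\in J$ and nothing otherwise, and (6) is attained. The remaining corner $(d_2,d_3)=(2\Delta,0)$ costs $6\Delta$ less than the middle scenario.

For any other demand, use the corresponding convex combination of the four corner plans. This is a policy, because the four plans produce the same amounts in periods 1 to 3. It is feasible and ends with an empty tank. By convexity of $f$, it costs no more than the worst corner. $\square$

### 4.3 Hardness of CHPP-ADAPT

**Theorem 3.** *For every fixed plant, CHPP-ADAPT is PSPACE-complete. Hardness holds with nonnegative costs which depend only on the plant and which have period eight, except in the last four periods.*

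*Proof.* Membership is shown in Section 5. Take a quantified formula, and apply Lemma 2 to its quantifier-free part, with the inputs in the order of quantification. Let $N$ be the least power of two greater than $\tau+3\sum_ia_i$. We use two kinds of blocks.

A *coin block* of weight $w$ has $a=\kappa=w/2$. For a 1-Lipschitz $f$, the first term of (5) minus the second is

$$\tfrac13\big(f(x)-f(x+a)\big)+\tfrac16\big(f(x+3a)-f(x+a)\big)-\tfrac23\kappa\le0.$$

So, up to a constant, $\Phi$ averages $f$ over the increments $w/2+wz$, where $z$ is a fair bit.

A *choice block* of weight $w$ has $a=w$ and $\kappa=3w^2/(8N)$. Its increment is $wz$, where the opponent chooses between two lotteries:

- $z=0$ or $z=3$, with probabilities $\frac13$ and $\frac23$;
- $z=1$ or $z=3$, with probabilities $\frac12$ and $\frac12$.

Both increments have mean $2w$, and their variances are $2w^2$ and $w^2$. For a quadratic $\phi$ with leading coefficient $1/(4N)$, the two terms in the maximum of (5) are therefore equal:

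$$\phi(x+2w)+\frac{2w^2}{4N}+\frac43\kappa=\phi(x+2w)+\frac{w^2}{4N}+2\kappa.\tag{7}$$

The instance starts with blocks of weights $a_1,\dots,a_M$. Those of the universal variables are choice blocks, and the others are coin blocks. Next come coin blocks of weights $1,2,4,\dots,N/2$. Let $o$ be half the total weight of all coin blocks.

The four final periods have no heat demand and no storage or boiler cost. Their cumulative power demands are $o+x_1,\dots,o+x_4$, where

$$(x_1,x_2,x_3,x_4)=(\tau-2,\ \tau,\ \tau+N-1,\ \tau+N+1).$$

Cogeneration costs $1,\frac78,\frac12,\frac18$ per unit of power in these periods. As the costs decrease, it is optimal to produce as late as possible. With battery content $o+S$, the final periods thus cost

$$\varphi(S)=\tfrac18\big((x_1-S)^++3(x_2-S)^++3(x_3-S)^++(x_4-S)^+\big).$$

This function is convex and 1-Lipschitz. By Lemma 4 and backward induction, the optimal value is obtained by applying the operators (5) of all blocks to this final cost.

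The coin blocks of weights $1,\dots,N/2$ replace $\varphi$ by

$$F(S)=\frac1N\sum_{j=0}^{N-1}\varphi(S+j),$$

up to a constant and their fixed increments. For an integer $S$, the number $8N\big(F(S+1)-2F(S)+F(S-1)\big)$ is the sum of the coefficients $1,3,3,1$ of those $x_j$ which lie in $[S,S+N-1]$. For $0\le S<N$, it equals 6 at $S=\tau$, 3 at $S=\tau\pm1$, and 4 elsewhere. Hence, on these integers,

$$F(S)=\phi(S)-\frac{[S=\tau]}{8N},$$

where $\phi$ is a quadratic with leading coefficient $1/(4N)$. Its coefficients are computable in polynomial time, because $F$ is a sum of four arithmetic series.

The first $M$ blocks evaluate $F$ only at the integers $S=\sum_ia_iz_i<N$. Each of them maps a quadratic with leading coefficient $1/(4N)$ to another one. By (7), this quadratic does not depend on the opponent's choice. The optimal value is therefore

$$V_0-\frac1{8N}\min\Pr\Big[\sum_{i\le M}a_iz_i=\tau\Big],$$

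where $V_0$ is computable in polynomial time and the minimum is over all adaptive choices of lotteries.

If the formula is false, the opponent follows a falsifying strategy. He uses the first lottery for the value 0 and the second for the value 1. Either he obtains the values he wants, or some $z_i$ equals 3. By Lemma 2, the sum misses $\tau$ in both cases, so the minimum is 0.

If the formula is true, consider the event that no 3 occurs, that the existential bits follow a winning strategy, and that the last $2l$ bits form the vector of Lemma 2. Against any opponent, it has probability at least $3^{-M}$.

So the formula is true if and only if the optimal value is at most $V_0-3^{-M}/(8N)$. As in Theorem 2, we finally scale all demands and the threshold so that the policy of Lemma 4 respects the upper bounds. $\square$

*Remark 1.* The hardness statements of Theorems 2 and 3 also hold if production in period $t$ may depend on $d_t$. The lower bounds only use that the first decision of a block precedes its uncertain demands.

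## 5 Membership in PSPACE and decision rules

Membership needs an argument, since optimal decisions are real numbers which may have exponentially many bits.

**Lemma 5.** *Consider an expression of polynomial depth whose leaves are boxes in $\mathbb R^3$. Each inner node intersects two polytopes, takes the Minkowski sum with a segment, or applies an invertible affine map. Suppose that the rational data of a node can be computed in polynomial time from its position. Then membership of a given point in the resulting polytope can be decided in polynomial space.*

*Proof.* Represent each polytope by its list of vertices. By Euler's formula, a polytope in $\mathbb R^3$ with $k$ vertices is described by $O(k)$ inequalities, and conversely. So each operation increases the number of vertices by at most a constant factor.

A vertex of an intersection is the unique common point of two affine subspaces, each spanned by at most four vertices of an operand. For the other operations, each new vertex is obtained from one old vertex. So bit lengths also grow by at most a constant factor, plus a polynomial term. All lists thus have at most exponential length.

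To compute a list, enumerate the candidates just described and discard those outside an operand of an intersection. Then discard repetitions and convex combinations of the other remaining candidates. By Carathéodory's theorem, these tests only enumerate tuples of bounded size and perform a bounded number of arithmetic operations on each. This takes space logarithmic in the length of the lists, hence polynomial space.

We never store a list, but recompute its bits when they are needed. The recursion has polynomial depth, so the total space is polynomial. $\square$

**Proposition 2.** *CHPP-ADAPT and LS-BACK are in PSPACE.*

*Proof.* For CHPP-ADAPT, add the cost $z$ incurred so far as a third state variable. It lies in a known bounded interval. Let $P_t$ be the set of states $(u,v,z)$ after period $t$ from which some policy finishes within all bounds and with total cost at most $\zeta$.

The set $P_n$ is a box. To obtain $P_{t-1}$ from $P_t$, first apply the shear which accounts for the storage cost. Next, intersect the translates for the two extreme heat demands, which suffices by convexity. Then add one segment for each of $q_t$ and $s_t$, undo the losses, and intersect with the box of states. Lemma 5 decides whether $0\in P_0$.

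For LS-BACK, let $F_t(u,r)$ be the optimal cost after period $t$, with stock $u$ and remaining budget $r$. Then $F_n=0$ and

$$F_{t-1}(u,r)=\min_{y\ge u-\underline d_t}\ \max_{0\le\delta\le\bar\delta}\big\{h(y-\delta)^++b(y-\delta)^-+F_t(y-\delta,r-\delta)\big\},\tag{8}$$

where $\bar\delta=\min\{\overline d_t-\underline d_t,r\}$. We claim that:

- (a) $F_t$ is nondecreasing in $u$ and in $r$;
- (b) $F_t$ is constant in $u$ for $u\le0$;
- (c) $F_t(u,r+\epsilon)\le F_t(u,r)+b\epsilon$ for $\epsilon\ge0$.

Assume this for $t$. Property (a) for $t-1$ is immediate from (8). Property (b) holds because the expression in braces is nonincreasing in $y$ for $y\le0$. For (c), compare a deviation $\delta'$ allowed by the budget $r+\epsilon$ with $\delta=\min\{\delta',r\}$. Passing from $(\delta,r)$ to $(\delta',r+\epsilon)$ raises the current cost by at most $b(\delta'-\delta)$. By (a) and (c), it raises the future cost by at most $b(\epsilon-\delta'+\delta)$.

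By (a)–(c), the expression in braces is nonincreasing in $\delta$ for $\delta\le y$ and nondecreasing for $\delta\ge y$. So only $\delta\in\{0,\bar\delta\}$ matters. The expression is also nondecreasing in $y$ for $y\ge\Gamma$, so we may assume $0\le y\le\Gamma$ and $|u|\le\Gamma$. Define

$$P_t(r)=\{(u,z):\ |u|\le\Gamma,\ -t(h+b)\Gamma\le z\le\zeta-F_t(u,r)\}.$$

By (8), $P_{t-1}(r)$ is obtained as follows. Intersect a box with four affine copies of the sets $P_t(r-\delta)$, one for each $\delta\in\{0,\bar\delta\}$ and each slope $h,-b$. Then add the segment of productions $[0,\underline d_t+2\Gamma]$ and intersect with a box. Lemma 5 decides whether $0\in P_0(\Gamma)$. $\square$

The theorems also limit how optimal policies can be written down. Say that a problem has *polynomial size optimal rules* if each feasible instance has an optimal policy with the following property. For every $\ell$, its exact decisions on demand histories of at most $\ell$ bits are computed by a Boolean circuit of size polynomial in $\ell$ and in the size of the instance. We do not require that the circuit can be found efficiently.

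**Corollary 1.** *Unless PSPACE = $\Sigma_2^p$, none of the problems in Theorems 1–3 has polynomial size optimal rules.*

*Proof.* The lower bounds in our reductions use only two or three demand choices per block, and the resulting scenarios have polynomial encoding length. A rule which is feasible and costs at most $\zeta$ on these scenarios therefore certifies that the optimum is at most $\zeta$. If polynomial size optimal rules existed, the formula would be true if and only if some small circuit passed this test on every such scenario. This is a $\Sigma_2^p$ condition. $\square$

## 6 Concluding remarks

We have shown that the equivalence between robust and deterministic lot sizing does not survive adaptive production, unless P = PSPACE. With one storage, a single constraint on the total demand makes the problem PSPACE-hard. In a cogeneration plant with a boiler and two storages, independent demand intervals suffice.

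The results have three limits. They concern exact optimization with binary encoded demands, and they do not exclude approximation schemes. The budget in Theorems 1 and 2 counts absolute deviations, so these theorems do not cover budgets in which each deviation is divided by the width of its interval, as in [BT06]. Finally, we have proved only hardness for LS-ADAPT, and we leave its membership in PSPACE open.
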